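# Minimum Elementary-Triplet Bases from Arbitrary Starting Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Every semi-graphoid independence relation can be generated from elementary triplets. Bolt and van der Gaag determined the least number of such triplets for a relation defined by a single starting triplet, and gave bounds for larger starting sets. We extend their exact result to all starting sets. For a set of $k$ triplets, the minimum size of an elementary-triplet basis equals the minimum weight of a basis for a quotient with at most $4^k$ variables. A minimum basis over $n$ variables can thus be constructed in $f(k)+O(kn^3)$ steps, with $f$ at most triply exponential. We obtain closed forms for two arbitrary triplets, and for any number of triplets that share their first argument and conditioning set. For unbounded $k$, expanding the starting triplets separately gives a basis within a factor $k$ of the minimum. We show that achieving a factor $k-k^{\varepsilon}$ for all large $k$ is NP-hard, for every fixed $0<\varepsilon<1$. Exact minimisation remains NP-hard when all elementary triplets of the relation are given.

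**Keywords:** Independence relations, Elementary triplets, Minimum bases, Fixed-parameter tractability, Hardness of approximation.

## 1. Introduction

Reasoning with many random variables becomes feasible through the conditional independences among them. These independences are commonly studied apart from any numerical distribution, as sets of triplets $\langle A,B\mid C\rangle$ that are closed under the semi-graphoid axioms [10]. Such an *independence relation* is usually too large to list, and is stored as a *basis* from which the axioms recover it.

One line of research builds bases from dominant triplets [2, 7, 13]. Another uses *elementary* triplets, whose first two arguments are single variables. Matúš [8] showed that these triplets determine the relation, and Peña [11] developed them into a representation. Bolt and van der Gaag [3] asked how few of them suffice. They proved that the closure of one triplet $\langle A,B\mid C\rangle$ requires exactly $|A||B|$. For larger starting sets they gave two lower bounds and an upper bound, showed that greedy removal of redundant triplets can miss the minimum, and left the construction of minimum bases open. Their subsequent work [14] compresses sets of elementary triplets by means of posets. To our knowledge, the result for a single triplet has remained the best exact result on the problem.

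In this paper, we determine minimum elementary-triplet bases for arbitrary starting sets. Our main result is that variables which play the same role in all starting triplets can be treated as one weighted variable without loss of optimality, even though a basis is free to treat them differently. For every fixed number $k$ of starting triplets, this gives a construction whose running time is cubic in the number of variables and which does not generate the relation. The result of [3] is the case $k=1$. We further give explicit solutions for $k=2$, and for starting sets with a common first argument and conditioning set. For unbounded $k$ we prove that, unless $\mathrm P=\mathrm{NP}$, the simple construction of [3] has an asymptotically optimal approximation factor, as a function of $k$, among polynomial-time algorithms.

Section 2 fixes our notation and recalls the known results. In Section 3 we develop two tools for proving lower bounds, and in Section 4 we prove the main result. Section 5 gives the closed forms and Section 6 the hardness results. Section 7 lists some remaining questions.

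## 2. Preliminaries

Let $V$ be a set of $n$ variables. Unions of sets of variables are written by juxtaposition, and a variable is identified with its singleton set. A *triplet* $\langle A,B\mid C\rangle$ consists of three pairwise disjoint subsets of $V$; its *support* is $ABC$. We identify it with $\langle B,A\mid C\rangle$. Triplets with $A$ or $B$ empty are *trivial*: they are always taken to hold, and are never listed or counted.

With these conventions, the semi-graphoid axioms amount to the *chain rule*
$$\langle A,BD\mid C\rangle\quad\Longleftrightarrow\quad\langle A,B\mid C\rangle\ \text{ and }\ \langle A,D\mid BC\rangle. \tag{1}$$
We write $J\vdash^*\theta$ if $\theta$ can be derived from the triplet set $J$, and $\overline J$ for the set of all such $\theta$. Two sets are *equivalent* if they have the same closure. We will often use that $\langle A,B\mid C\rangle$ yields every triplet $\langle A',B'\mid C'\rangle$ with $A'\subseteq A$, $B'\subseteq B$ and $C\subseteq C'\subseteq ABC$.

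A triplet $\langle a,b\mid C\rangle$ with $a,b\in V$ is *elementary*, and $\{a,b\}$ is its *pair*. The set of elementary triplets in $\overline J$ is denoted by $\overline J^{\mathbf E}$.

**Definition 1** *An* elementary-triplet basis *for $\overline J$ is a set of elementary triplets that is equivalent to $J$. The least size of such a basis is denoted by $\beta(J)$. Given a non-negative function $c$ on unordered pairs of variables, the* weight *of a basis $K$ is $\sum_{\langle a,b\mid C\rangle\in K}c(a,b)$, and the least weight of a basis is denoted by $\beta_c(J)$.*

From now on, all bases are elementary-triplet bases. Let $e(J)$ consist of the triplets $\langle a,b\mid D\rangle$ with $a\in A$, $b\in B$ and $C\subseteq D\subseteq ABC\setminus ab$ for some $\langle A,B\mid C\rangle\in J$. The following description of the closure is due to Matúš [8]; see also [11].

**Proposition 2** *The set $\overline J^{\mathbf E}$ is the closure of $e(J)$ under the rule*

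E2: *from $\langle a,b\mid C\rangle$ and $\langle a,d\mid bC\rangle$, infer $\langle a,d\mid C\rangle$ and $\langle a,b\mid dC\rangle$.*

*A set of elementary triplets is a basis for $\overline J$ if and only if its closure under E2 equals $\overline J^{\mathbf E}$.*

Let $U(J)$ be the set of pairs $\{a,b\}$ with $a\in A$ and $b\in B$ for some $\langle A,B\mid C\rangle\in J$. Inspection of E2 gives two properties of every $\tau\in\overline J^{\mathbf E}$:

P1: the pair of $\tau$ belongs to $U(J)$;

P2: the support of $\tau$ is contained in the support of some triplet of $J$.

Suppose that $A$ and $B$ are partitioned into possibly empty blocks $A_1,\dots,A_p$ and $B_1,\dots,B_q$. Repeated use of (1) shows that $\theta=\langle A,B\mid C\rangle$ is equivalent to the set of *cells*
$$\langle A_i,B_j\mid C\,A_1\cdots A_{i-1}\,B_1\cdots B_{j-1}\rangle,\qquad 1\le i\le p,\quad 1\le j\le q. \tag{2}$$
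With singleton blocks in any fixed order, the cells form a set $K_\theta$ of $|A||B|$ elementary triplets [3, 11]. For $J=\{\langle A_i,B_i\mid C_i\rangle: i=1,\dots,k\}$, Bolt and van der Gaag [3] proved that
$$|U(J)|\ \le\ \beta(J)\ \le\ \sum_{i=1}^k|A_i||B_i|. \tag{3}$$
The lower bound holds because E2 creates no new pairs, and the upper bound because $\bigcup_{\theta\in J}K_\theta$ is a basis. For $k=1$ the two bounds coincide.

## 3. Lower Bounds from Traces and Intervals

We first observe that derivations are preserved when variables are replaced by sets of variables. A *substitution* $\sigma$ assigns pairwise disjoint, possibly empty, sets $\sigma(u)$ to the variables $u$. It acts on a set of variables by taking the union of the images, and on a triplet argument by argument.

**Lemma 3** *Let $\sigma$ be a substitution. If $J\vdash^*\theta$, then $\sigma(J)\vdash^*\sigma(\theta)$. In particular, $\sigma$ maps equivalent sets to equivalent sets.*

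**Proof** A substitution preserves unions, disjointness and the empty set. It therefore maps trivial triplets to trivial triplets, and instances of (1) to instances of (1). Apply it to each step of a derivation of $\theta$. ∎

For $P\subseteq V$, the *trace* $J|_P$ is the triplet set over $P$ obtained by replacing each $\langle A,B\mid C\rangle\in J$ by $\langle A\cap P,B\cap P\mid C\cap P\rangle$. It results from the substitution that fixes the variables of $P$ and maps all others to $\varnothing$. Unlike marginalisation, it keeps a triplet whose conditioning set is not contained in $P$.

The following proposition combines lower bounds for different traces.

**Proposition 4** *Let $\mathcal P$ be a family of subsets of $V$. For each $P\in\mathcal P$, let $c_P$ be a non-negative function on the pairs in $P$, and suppose that $\sum_{P\in\mathcal P:\,a,b\in P}c_P(a,b)\le1$ for every pair $\{a,b\}$. Then*
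$$\beta(J)\ \ge\ \sum_{P\in\mathcal P}\beta_{c_P}(J|_P).$$

**Proof** Let $K$ be a minimum basis for $\overline J$. The trace of $\langle a,b\mid C\rangle$ on $P$ is elementary if $a,b\in P$, and trivial otherwise. By Lemma 3, $K|_P$ is therefore a basis for the closure of $J|_P$, and
$$\beta_{c_P}(J|_P)\ \le\sum_{\langle a,b\mid C\rangle\in K:\ a,b\in P}c_P(a,b).$$
When these inequalities are added, each triplet of $K$ contributes at most $1$ to the right-hand side. ∎

Taking all two-element sets $P$, with $c_P=1$, gives the lower bound in (3). In the next section we choose a family for which equality always holds.

Our second tool identifies parts of a starting set that cannot interact. The *interval* of $\theta=\langle A,B\mid C\rangle$ is the family $I(\theta)=\{S: C\subseteq S\subseteq ABC\}$. The *region* of a starting set $J$ is the union of the intervals of the triplets in $\overline J^{\mathbf E}$. Since $e(\{\theta\})$ is closed under E2, the region of $\{\theta\}$ is contained in $I(\theta)$.

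**Lemma 5** *If $J_1,\dots,J_r$ have pairwise disjoint regions, then $\beta(J_1\cup\dots\cup J_r)=\sum_i\beta(J_i)$.*

**Proof** The sets $\overline{J_i}^{\mathbf E}$ are pairwise disjoint. Both premises of E2 have the set $bC$ in their interval, so two premises taken from $\bigcup_i\overline{J_i}^{\mathbf E}$ belong to the same part. Hence this union is closed under E2, and is the set of all elementary triplets derivable from $\bigcup_iJ_i$. For the same reason, the E2-closure of a subset $K$ of the union is obtained by closing each $K\cap\overline{J_i}^{\mathbf E}$ separately. Thus $K$ is a basis if and only if each of these intersections is a basis for the corresponding $\overline{J_i}$. ∎

## 4. Minimum Bases from Arbitrary Starting Sets

In this section we reduce the minimisation problem to one whose number of variables is bounded in terms of $k$ alone. Merging and splitting the variables of a semi-graphoid goes back to the factors and expansions of Matúš [9]. What we determine is the effect of these operations on minimum bases.

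**Definition 6** *Let $J$ be a set of $k$ triplets. Two variables have the same* type *if, in each triplet of $J$, they occur in the same argument or are both absent. Let $X_1,\dots,X_t$ be the classes of variables of equal type, so that $t\le4^k$, and let $\sigma$ be the substitution $u\mapsto X_u$. The* quotient *$J^\circ$ is the triplet set over $\{1,\dots,t\}$ with $\sigma(J^\circ)=J$.*

Every basis for the quotient expands to a basis for $\overline J$. Many bases do not arise in this way, since their conditioning sets may split and interleave the classes. The theorem below shows that such bases are never smaller than the best expanded one. Its proof uses the averaging over transversals that is familiar from blow-ups in extremal graph theory.

**Theorem 7** *For every starting set $J$,*
$$\beta(J)\ =\ \min_{L}\ \sum_{\langle u,v\mid W\rangle\in L}|X_u|\,|X_v|, \tag{4}$$
*where $L$ ranges over the bases for the closure of $J^\circ$. If $L$ attains the minimum, then $\bigcup_{\tau\in L}K_{\sigma(\tau)}$ is a minimum basis for $\overline J$.*

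**Proof** Let $\mu$ be the right-hand side of (4), attained by $L$. By Lemma 3, $\sigma(L)$ is equivalent to $\sigma(J^\circ)=J$. For $\tau=\langle u,v\mid W\rangle$, the set $K_{\sigma(\tau)}$ is equivalent to $\sigma(\tau)$ and has $|X_u||X_v|$ elements. The union in the statement is thus a basis for $\overline J$ with at most $\mu$ elements.

It remains to show that $\beta(J)\ge\mu$. Let $\mathcal P$ consist of the sets that contain exactly one variable from each class. There are $\pi=\prod_u|X_u|$ such sets. For $P\in\mathcal P$ and distinct $a,b\in P$ with $a\in X_u$ and $b\in X_v$, put
$$c_P(a,b)=\frac{|X_u||X_v|}{\pi}.$$
Two variables from the same class lie together in no member of $\mathcal P$. Two variables from different classes $X_u,X_v$ lie together in exactly $\pi/(|X_u||X_v|)$ members. The condition of Proposition 4 is therefore met.

If each variable of $P$ is renamed by the index of its class, then $J|_P$ becomes $J^\circ$. Hence $\beta_{c_P}(J|_P)=\mu/\pi$ for each of the $\pi$ sets $P$, and Proposition 4 gives $\beta(J)\ge\mu$. ∎

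For a single triplet $\langle A,B\mid C\rangle$, the quotient is one elementary triplet and (4) reads $\beta(J)=|A||B|$. In general, $\beta(J)$ is the minimum of finitely many quadratic forms in the class sizes, and the list of forms depends only on the quotient.

**Corollary 8** *For $k$ starting triplets over $n$ variables of $t\le4^k$ types, a minimum basis can be constructed in $2^{2^{O(t)}}+O(kn^3)$ steps, counting an arithmetic operation as one step.*

**Proof** Sorting the variables by type gives $J^\circ$ in $O(kn)$ steps. There are fewer than $t^22^t$ elementary triplets over $t$ variables. For each set of them, we test by Proposition 2 whether it is a basis for the closure of $J^\circ$, and we keep a basis that minimises (4). This takes $2^{2^{O(t)}}$ steps. By (3), the basis of Theorem 7 has at most $kn^2$ triplets, each of which is written in $O(n)$ steps. ∎

The following example applies the theorem to a relation for which neither bound in (3) is attained.

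**Example 1** Let $X_1,\dots,X_5$ be disjoint non-empty sets, indexed modulo $5$, and let
$$J=\{\langle X_i,X_{i-1}X_{i+1}\mid\varnothing\rangle: i=1,\dots,5\}.$$
By P1 and P2, the elementary triplets derivable from the quotient are the five triplets $\langle i,i+1\mid\varnothing\rangle$ and the ten triplets $\langle i,i\pm1\mid i\mp1\rangle$. On these triplets, E2 creates no new pair and no new three-element support, and it requires a premise with an empty conditioning set. A basis for the quotient thus has at least six triplets, in which all five pairs occur. Conversely, the five triplets $\langle i,i+1\mid i-1\rangle$ and any one triplet $\langle j,j+1\mid\varnothing\rangle$ form a basis, as is seen by applying (1) around the cycle. Theorem 7 gives
$$\beta(J)=\sum_i|X_i||X_{i+1}|+\min_j|X_j||X_{j+1}|.$$
If all classes have size $m$, the minimum is $6m^2$, while the bounds in (3) are $5m^2$ and $10m^2$. □

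We note that the proof of Theorem 7 uses no properties of derivability other than (2) and Lemma 3. Both also hold for implication over all discrete probability distributions, because a set of random variables can be regarded as one variable and the empty set as a constant. Formula (4) is therefore also valid when equivalence is understood probabilistically on both sides.

## 5. Closed Forms for Restricted Starting Sets

We now give two families of starting sets for which no search is needed. Both include the case of a single triplet.

The closure of two triplets was studied by Studený [12], and the containment condition below is known from his operation for combining triplets [13]. It turns out to decide which of the bounds in (3) is attained.

**Proposition 9** *Let $J=\{\theta_1,\theta_2\}$, where $\theta_i=\langle A_i,B_i\mid C_i\rangle$ has support $S_i$. If $C_1\subseteq S_2$ and $C_2\subseteq S_1$, then*
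$$\beta(J)=|A_1||B_1|+|A_2||B_2|-|A_1\cap A_2||B_1\cap B_2|-|A_1\cap B_2||B_1\cap A_2|.$$
*Otherwise, $\beta(J)=|A_1||B_1|+|A_2||B_2|$.*

**Proof** If one of the containments fails, then $I(\theta_1)$ and $I(\theta_2)$ are disjoint, and the result follows from Lemma 5.

Suppose that both containments hold. The displayed number equals $|U(J)|$ by inclusion and exclusion, so by (3) it suffices to construct a basis of this size. Apply (2) to $\theta_2$, with the ordered partitions
$$A_2:\quad A_2\cap C_1,\quad A_2\cap A_1,\quad A_2\cap B_1,\quad A_2\setminus S_1,$$
$$B_2:\quad B_2\cap C_1,\quad B_2\cap B_1,\quad B_2\cap A_1,\quad B_2\setminus S_1.$$
Consider the cells $(2,2)$ and $(3,3)$. Their conditioning sets contain $C_2\cup(A_2B_2\cap C_1)$, and hence contain $C_1$, because $C_1\subseteq S_2$. Their conditioning sets are contained in $S_1$, because $C_2\subseteq S_1$. In both cells, one of the first two arguments lies in $A_1$ and the other in $B_1$. Both cells are therefore derivable from $\theta_1$.

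It follows that $K_{\theta_1}$, together with the sets $K_\tau$ for the other cells $\tau$, is a basis for $\overline J$. The two omitted cells account for the two subtracted terms. ∎

In our second family the number of triplets is unrestricted. The solution uses the maximum-weight spanning trees known from the construction of junction trees [6]. Its lower bound refines the argument of [3] that counts the sizes of conditioning sets.

**Proposition 10** *Let $J=\{\langle A,B_i\mid C\rangle: i=1,\dots,k\}$. Let $\omega$ be the maximum weight of a spanning tree of the complete graph on $\{1,\dots,k\}$ in which the edge $ij$ has weight $|B_i\cap B_j|$. Then*
$$\beta(J)=|A|\Big(\sum_{i=1}^k|B_i|-\omega\Big),$$
*and a minimum basis can be constructed in polynomial time.*

**Proof** Root a maximum-weight spanning tree. Keep the triplet of the root, and replace the triplet of every other node $i$, with parent $j$, by
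$$\langle A,\ B_i\setminus B_j\mid C\cup(B_i\cap B_j)\rangle.$$
By (1) and induction along the tree, the new set is equivalent to $J$. Replacing each of its members $\tau$ by $K_\tau$ gives a basis of at most the stated size.

For the lower bound, apply Proposition 4 to the sets $aB_1\cdots B_k$ with $a\in A$, giving weight $1$ to the pairs that contain $a$ and weight $0$ to all others. By P1, this reduces the claim to the case $A=\{a\}$ and $C=\varnothing$. By P1 and P2, the set $\overline J^{\mathbf E}$ then consists of the triplets $\langle a,b\mid D\rangle$ with $bD\subseteq B_i$ for some $i$.

For $\ell\ge1$, let $H_\ell$ be the graph on the indices $i$ with $|B_i|\ge\ell$, in which $i$ and $j$ are adjacent if $|B_i\cap B_j|\ge\ell$. Suppose it has $v_\ell$ vertices and $h_\ell$ components. We label $\langle a,b\mid D\rangle$ with the number $\ell=|bD|$ and with the component of $H_\ell$ that contains the indices $i$ with $bD\subseteq B_i$. These indices are pairwise adjacent, so the label is well defined. Every component of every $H_\ell$ occurs in a label.

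In an application of E2 to $\langle a,b\mid D\rangle$ and $\langle a,d\mid bD\rangle$, some $B_i$ contains $bdD$. The two conclusions therefore carry the same two labels as the premises. Hence a basis must contain every label, and $\beta(J)\ge\sum_\ell h_\ell$.

Finally, the maximum-weight tree found by Kruskal's algorithm has exactly $v_\ell-h_\ell$ edges of weight at least $\ell$. Thus $\omega=\sum_\ell(v_\ell-h_\ell)=\sum_i|B_i|-\sum_\ell h_\ell$, which completes the proof. ∎

## 6. Hardness of Minimum Bases in General

Each starting triplet satisfies $|A_i||B_i|\le|U(J)|\le\beta(J)$. The basis $\bigcup_{\theta\in J}K_\theta$ of [3] therefore has at most $k\,\beta(J)$ elements. We show that this factor can hardly be improved in polynomial time.

**Theorem 11** *Fix $0<\varepsilon<1$ and an integer $k_0$. Given a set $J$ of $k\ge k_0$ triplets and an integer $q$, it is NP-hard to distinguish $\beta(J)\le q$ from $\beta(J)>(k-k^\varepsilon)q$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a basis within a factor $k-k^\varepsilon$ of the minimum for all sufficiently large $k$.*

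**Proof** We reduce from satisfiability. Let $\varphi$ be a formula in conjunctive normal form with non-empty clauses, and let $Z$ contain both literals of each of its Boolean variables. We define *tests* $j=1,\dots,h$, each with a set $Z_j\subseteq Z$:

- For every Boolean variable there is a *positive* test, with $Z_j$ its two literals. A set $X$ passes it if $Z_j\cap X\ne\varnothing$.
- For every clause there is a *negative* test, with $Z_j$ the literals of the clause. A set $X$ passes it if $Z_j\not\subseteq X$.

The set of false literals of a satisfying assignment passes all tests. Conversely, if $X$ passes all tests, then the literals outside $X$ are consistent and meet every clause. So $\varphi$ is satisfiable if and only if some set passes all tests.

*Construction.* Put
$$g=\sum_j|Z_j|,\qquad r=\max\{2,\,k_0,\,(g+1)^{\lceil1/\varepsilon\rceil}\},\qquad k=1+g+r,\qquad w=6k^3.$$
The variables form disjoint sets $A$, $B$, $Z$, $Y=\{y_1,\dots,y_r\}$ and $D=\{d_1,\dots,d_h\}$, with $|A|=|B|=w$. Write $R_j=BYd_1\cdots d_j$ for $0\le j\le h$. The set $J_0$ consists of $\theta_0=\langle AZ,BY\mid\varnothing\rangle$ and, for each test $j$ and each $z\in Z_j$, the triplet
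$$\langle A(Z\setminus z),d_j\mid zR_{j-1}\rangle\ \text{ if $j$ is positive},\qquad\langle A(Z\setminus z),d_j\mid R_{j-1}\rangle\ \text{ if $j$ is negative}.$$
The set $J$ consists of $J_0$ and the triplets
$$\theta_s=\langle AZ,B\mid Dy_s\rangle,\qquad s=1,\dots,r.$$
It has $k$ members and is constructed in polynomial time. Let $q=w^2+6k^2w=w^2(1+1/k)$.

*The satisfiable case.* Let $X\subseteq Z$ pass all tests. For each test $j$, choose $z\in Z_j\cap X$ if $j$ is positive and $z\in Z_j\setminus X$ if it is negative. The corresponding triplet yields $\langle A,d_j\mid XR_{j-1}\rangle$. Also, $\theta_0$ yields $\langle A,R_0\mid X\rangle$. By (1) we obtain $\langle A,BYD\mid X\rangle$, and hence $J_0\vdash^*\langle A,B\mid XDy_s\rangle$ for every $s$.

By (2), with blocks $X$, $A$ and $Z\setminus X$, we may thus replace $\theta_s$ in $J$ by the two triplets $\langle X,B\mid Dy_s\rangle$ and $\langle Z\setminus X,B\mid AXDy_s\rangle$. Since $|Z|,g,r\le k$, the upper bound in (3) gives
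$$\beta(J)\le(w+k)^2+k(w+k)+k^2w\le q.$$

*The unsatisfiable case.* For $T\subseteq T'\subseteq R_h$, call test $j$ *active* for $(T,T')$ if $R_j\not\subseteq T$ and $T'\not\subseteq R_{j-1}$. For $T\subseteq T'\subseteq T''$ we have
$$j\text{ is active for }(T,T'')\iff j\text{ is active for }(T,T')\text{ or for }(T',T''). \tag{5}$$
The implication from right to left is immediate. For the other one, $j$ is active for $(T,T')$ if $T'\not\subseteq R_{j-1}$, and for $(T',T'')$ otherwise.

Let $N$ consist of the triplets $\langle u,v\mid XT\rangle$ with $uX\subseteq AZ$ and $vT\subseteq R_h$ such that both $X$ and $uX$ pass all tests that are active for $(T,vT)$. No test is active for a triplet in $e(\{\theta_0\})$, and only test $j$ is active for $(R_{j-1},R_j)$. It follows that $e(J_0)\subseteq N$.

We check that $N$ is closed under E2, according to the location of the variable common to the two pairs.

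- Let the premises be $\langle u,v\mid XT\rangle$ and $\langle u,v'\mid XvT\rangle$. By (5), $X$ and $uX$ pass all tests active for $(T,vv'T)$. By (5) again, these include the tests active for $(T,v'T)$ and for $(v'T,vv'T)$. Both conclusions thus lie in $N$.
- Let the premises be $\langle u,v\mid XT\rangle$ and $\langle u',v\mid uXT\rangle$. Then $X$ and $uu'X$ pass all tests active for $(T,vT)$. Passing a positive test is inherited by supersets, and passing a negative test by subsets. Hence $u'X$ passes these tests as well, and both conclusions lie in $N$.

Therefore $\overline{J_0}^{\mathbf E}\subseteq N$.

Suppose that a set $S$ lies both in $I(\theta_s)$, with $s\ge1$, and in the interval of some $\langle u,v\mid XT\rangle\in N$. Then $T\subseteq S\cap R_h\subseteq vT$. Since $d_h\in S$, the set $vT$ is contained in none of $R_0,\dots,R_{h-1}$. Since $S\cap Y=\{y_s\}$ and $r\ge2$, the set $T$ contains no $R_j$. So all tests are active and $X$ passes them, which contradicts unsatisfiability.

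The intervals $I(\theta_1),\dots,I(\theta_r)$ are also pairwise disjoint, as they prescribe different intersections with $Y$. Lemma 5 thus applies to $J_0,\{\theta_1\},\dots,\{\theta_r\}$. By (3), each of these parts requires at least $w^2$ triplets. Using $k^\varepsilon\ge g+1$, we find
$$\beta(J)\ \ge\ (k-g)w^2\ >\ (k-g-1)q\ \ge\ (k-k^\varepsilon)q.\qquad ∎$$

The relations in this proof are exponentially larger than their starting sets. The next theorem shows that minimisation is hard for small relations too. In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule for deleting redundant triplets from $\overline J^{\mathbf E}$ always reaches a minimum basis.

**Theorem 12** *There is a constant $s$ such that deciding whether $\beta(J)\le q$ is NP-complete for starting sets in which every support has at most $s$ variables. The problem is also NP-complete when the input is the complete list $\overline J^{\mathbf E}$.*

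**Proof** If supports have size at most $s$, then $|\overline J^{\mathbf E}|\le ks^22^s$ by P2, and this set can be computed in polynomial time. Given $\overline J^{\mathbf E}$, a proposed basis can be checked in polynomial time by Proposition 2. Both problems are thus in NP, and it suffices to prove hardness of the first.

We use the following result [1, 4]. There is a rational $\delta>0$ such that, given a graph $G$ of maximum degree three and an integer $c$, it is NP-hard to distinguish $\gamma\le c$ from $\gamma>(1+\delta)c$, where $\gamma$ is the least size of a vertex cover of $G$.

Remove isolated vertices, and let $\nu$ vertices remain. Then $\gamma\ge\nu/4$, so we may assume that $\nu\le4c$. We may also assume that $c\ge18/\delta$, since smaller values are decided by exhaustive search.

*Construction.* Greedily colour the edges with colours $1,\dots,5$ so that adjacent edges differ. The variables are the edges of $G$, five variables $b_1,\dots,b_5$, and a set $A$ of constant size $w=\lceil336/\delta\rceil$. Put $B_i=b_1\cdots b_i$, with $B_0=\varnothing$, and $B'=b_2\cdots b_5$.

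For a vertex $v$, let $E_v$ be the set of its incident edges. Let $E_{v,i}\subseteq E_v$ contain the edge of colour $i$, if there is one, and let $F_{v,i}=E_v\setminus E_{v,i}$. The set $J$ consists of the triplets
$$\theta_{v,0}=\langle AE_v,B'\mid\varnothing\rangle,\qquad\theta_{v,i}=\langle AF_{v,i},b_i\mid E_{v,i}B_{i-1}\rangle\quad(i=1,\dots,5)$$
for all vertices $v$. Their supports have size at most $s=w+8$. We claim that
$$w\gamma\ \le\ \beta(J)\ \le\ w(\gamma+9)+42\nu. \tag{6}$$

*Upper bound.* Let $\Gamma$ be a minimum vertex cover, and let $J'$ consist of:

(a) $\langle A,B'\mid\varnothing\rangle$, and $\langle A,b_i\mid B_{i-1}\rangle$ for each colour $i$ that is missing at some vertex;

(b) $\langle A,b_1\mid E_vB'\rangle$ for $v\in\Gamma$;

(c) $\langle E_v,B'\mid A\rangle$, $\langle F_{v,i},b_i\mid E_{v,i}B_{i-1}\rangle$ and $\langle F_{v,i},b_i\mid AE_{v,i}B_{i-1}\rangle$ for all $v$ and $i$.

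Each triplet in (a) or (c) follows from a single member of $J$. The triplets $\theta_{v,i}$ yield $\langle A,b_i\mid E_vB_{i-1}\rangle$ for $i=1,\dots,5$, hence $\langle A,B_5\mid E_v\rangle$, and hence (b).

Conversely, (a) and (c) give every $\theta_{v,0}$. For $v\in\Gamma$, we obtain $\langle A,B'\mid E_v\rangle$ from $\theta_{v,0}$, and then $\langle A,B_5\mid E_v\rangle$ by (b). This yields $\langle A,b_i\mid E_vB_{i-1}\rangle$, which gives $\theta_{v,i}$ with the second triplet in (c).

Now let $v$ be any vertex. The triplet $\langle A,b_i\mid E_{v,i}B_{i-1}\rangle$ belongs to (a) if $E_{v,i}$ is empty. Otherwise it follows from $\theta_{v',i}$, where $v'\in\Gamma$ is an endpoint of the edge in $E_{v,i}$. With the third triplet in (c), it gives $\theta_{v,i}$.

So $J'$ is equivalent to $J$. In (3), the groups (a), (b) and (c) contribute at most $9w$, $w\gamma$ and $42\nu$, respectively.

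*Lower bound.* We use the standard parity distributions (see for example [5]). For a set $Q$ of at least two variables, let $\Pr_Q$ be uniform on the binary vectors over $Q$ with even sum, with all other variables constant. A triplet fails in $\Pr_Q$ exactly when $Q$ is contained in its support and meets both of its first two arguments.

Let $K$ be a basis for $\overline J$ and fix $a\in A$. For an edge $x$ of colour $i$, put $Q=xB_i$. Every triplet of $J$ holds in $\Pr_Q$. Indeed, the support of $\theta_{v,0}$ omits $b_1$. Failure of $\theta_{v,j}$ with $j\ge1$ would require $j=i$ and $x\in F_{v,i}$, which is impossible. By soundness of the axioms, every triplet of $K$ holds in $\Pr_Q$.

On the other hand, $\theta_{v,i}$ fails in $\Pr_{aQ}$ when $v$ is an endpoint of $x$. Some $\tau\in K$ must therefore fail in $\Pr_{aQ}$. Its support contains $aQ$ and its pair is contained in $aQ$. As $\tau$ holds in $\Pr_Q$, its pair contains $a$.

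Thus every edge occurs in the support of a triplet of $K$ whose pair contains $a$. By P2, the edges in any one support share an endpoint, so there are at least $\gamma$ such triplets. By P1, no pair contains two variables of $A$. Hence $|K|\ge w\gamma$, which proves (6).

*Conclusion.* If $\gamma\le c$, then (6) gives $\beta(J)\le wc+9w+168c\le(1+\delta)wc$. If $\gamma>(1+\delta)c$, it gives $\beta(J)>(1+\delta)wc$. Taking $q=\lfloor(1+\delta)wc\rfloor$ completes the reduction. ∎

## 7. Conclusions and Future Work

We have expressed the minimum size of an elementary-triplet basis, for any starting set, as a weighted minimum over a quotient with at most $4^k$ variables. This yields minimum bases in cubic time for every fixed number $k$ of starting triplets. For two triplets, and for triplets with a common first argument and conditioning set, we gave explicit formulas and constructions. When $k$ is unbounded, the approximation factor $k$ cannot be improved to $k-k^\varepsilon$ in polynomial time unless $\mathrm P=\mathrm{NP}$.

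The search over the quotient is exhaustive, and our bound on its cost is triply exponential in $k$. It remains open how far this dependence can be reduced, and whether three arbitrary triplets admit a manageable closed form. It is also open how well a minimum basis can be approximated when all elementary triplets of the relation are given.

## References

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

[2] M. Baioletti, G. Busanello, and B. Vantaggi. Conditional independence structure and its closure: Inferential rules and algorithms. *International Journal of Approximate Reasoning*, 50:1097–1114, 2009.

[3] J.H. Bolt and L.C. van der Gaag. On minimum elementary-triplet bases for independence relations. In *Proceedings of ISIPTA 2019*, PMLR 103, pages 32–37, 2019.

[4] M. Chlebík and J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, 354:320–338, 2006.

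[5] D. Geiger, A. Paz, and J. Pearl. Axioms and algorithms for inferences involving probabilistic independence. *Information and Computation*, 91:128–141, 1991.

[6] F.V. Jensen and F. Jensen. Optimal junction trees. In *Proceedings of the 10th Conference on Uncertainty in Artificial Intelligence*, pages 360–366, 1994.

[7] S. Lopatatzidis and L.C. van der Gaag. Concise representations and construction algorithms for semi-graphoid independency models. *International Journal of Approximate Reasoning*, 80:377–392, 2017.

[8] F. Matúš. Ascending and descending conditional independence relations. In *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, pages 189–200. Kluwer, 1992.

[9] F. Matúš. Towards classification of semigraphoids. *Discrete Mathematics*, 277:115–145, 2004.

[10] J. Pearl. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann, 1988.

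[11] J.M. Peña. Representing independence models with elementary triplets. *International Journal of Approximate Reasoning*, 88:587–601, 2017.

[12] M. Studený. Semigraphoids and structures of probabilistic conditional independence. *Annals of Mathematics and Artificial Intelligence*, 21:71–98, 1997.

[13] M. Studený. Complexity of structural models. In *Proceedings of the Joint Session of the 6th Prague Conference on Asymptotic Statistics and the 13th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, pages 521–528, 1998.

[14] L.C. van der Gaag and J.H. Bolt. Poset representations for sets of elementary triplets. In *Proceedings of the 10th International Conference on Probabilistic Graphical Models*, PMLR 138, pages 521–532, 2020.
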